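# Exact Optimality of Uniform Sample Weighting for Complex Gaussian Data: Stein's Loss for Precision Matrices and Minimum Variance Filters

Claude

*Autonomous unpublished manuscript*

***Abstract*—A standard estimator of a precision matrix inverts the sum of a weighted sample covariance matrix and a shrinkage term. Its risk is symmetric but not convex in the weights, so it is not evident that equal weights are best. We settle this question under Stein's loss for independent, identically distributed, zero-mean circular complex Gaussian observations and nonrandom weights. The result holds for every dimension, sample size, positive definite covariance matrix and positive definite shrinkage term. Each nonuniform weighting has strictly larger risk than some uniform weighting, whose level depends on the true covariance, and no nonuniform weighting is a stationary point. The same is true for the expected output variance of the minimum variance filter. Both results come from an exact formula that writes the expected log-determinant of the estimator in terms of a sum of positive products. The formula also gives the expected output variance of a diagonally loaded beamformer for an arbitrary covariance matrix. Under quadratic loss with a prescribed shrinkage level the conclusion fails: one observation can outperform every uniform weighting of the whole sample. Real-valued data, and quadratic loss with a jointly optimized shrinkage level, are not covered.**

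***Index Terms*—Diagonal loading, finite-sample analysis, precision matrix estimation, shrinkage, total positivity.**

## I. Introduction

Adaptive beamformers, Gaussian classifiers and minimum variance portfolios all use the inverse of a covariance matrix that must be learned from few observations. The usual way to stabilize this inverse is to add a multiple of the identity to the sample covariance matrix. Zhang, Rubio and Palomar [1] studied the larger class in which each observation also has its own weight, and asked how the weights should be calibrated.

For identically distributed observations one expects equal weights. As noted in [1], symmetry alone does not imply this, because the loss of the inverse is not convex in the weights. The answer decides whether calibration involves two parameters or one parameter per observation.

### A. Literature Review

Most of the theory of shrinkage calibration is asymptotic, with the dimension and the sample size growing together. This applies to covariance shrinkage [2], precision shrinkage [3], [4], and minimum variance filters and portfolios [5], [6].

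In [1], four losses are replaced by deterministic equivalents. Uniform weights are asserted to minimize three of them. For the fourth, Stein's loss of the precision matrix, only a sequence of linearized problems is treated. In regression, Patil and Du [7], [8] proved asymptotic equivalences between weighting and ridge regularization. They deduced that the limiting risk of optimally tuned ridge regression is monotone in the sample size.

Finite-sample results are more limited. Reed, Mallett and Brennan [9] found the performance of the minimum variance filter without shrinkage. Nakkiran *et al.* [10] proved that discarding observations cannot help optimally tuned ridge regression with isotropic real Gaussian features, and conjectured the same for general covariances. Discarding corresponds to weights that take only two values, one of which is zero. In dimension one, the weighting problem is related to the crossing properties of weighted sums of gamma variables [11], [12].

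The central quantity below is the ergodic mutual information of a Rayleigh channel with correlation at both ends. Exact expressions for it are known [13], [14]. They are built from determinants with Vandermonde denominators, and the resulting cancellations make inequalities hard to extract.

### B. Methodology and Contributions

We work with the exact risk for zero-mean circular complex Gaussian data, nonrandom weights and a positive definite shrinkage term. No relation between the dimension and the sample size is assumed.

1. We express the mutual information as a sum of nonnegative terms, and show that its mixed derivatives factor into two explicit functions (Theorem 1). This gives the exact risks of the precision estimator (Corollary 2).
2. Under Stein's loss, every nonuniform weighting is strictly improved by a uniform one and is not a stationary point (Theorem 4). This resolves the case left open in [1], at finite size.
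3. We obtain the exact expected output variance of the minimum variance filter with shrinkage (Theorem 7). We then show that one uniform weighting lowers its noise term and all of its bias terms at once (Theorem 8).
4. Under quadratic loss with a prescribed shrinkage level, uniform weighting can be strictly suboptimal, although the deterministic equivalent always favors it (Proposition 6).

Several ideas come from elsewhere. The eigenvalue law of a rank-one Gaussian update is known [15], [16], and we rederive the form that we need. Factorizations into the mean of a determinant and the mean of a reciprocal determinant appear in the physics literature, through replica limits of Toda lattice equations [17]. Theorem 1 is an identity of that kind, proved here directly. The comparison arguments use total positivity [18] and the real-rootedness of mixtures of interlacing polynomials, as in [19]. To our knowledge, the identities in Theorem 1 and the finite-sample results drawn from them are new.

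### C. Organization of the Paper

Section II formulates the problem, and Section III gives the exact formulas. Section IV treats the choice of weights for precision estimation. Section V treats minimum variance filters, and Section VI concludes. The longer proofs are in the appendices.

*Notation:* Matrices and vectors are bold. Finite tuples of numbers in $\mathbb R_+=[0,\infty)$ are written $s,t$. A tuple is *uniform* if its entries are equal, and $\alpha\mathbf 1$ is the uniform tuple with entries $\alpha$. We write $s_{1:m}$ for the first $m$ entries of $s$, which is empty when $m=0$. The tuple $s^{-j}$ is $s$ with $s_j$ deleted, and $s^{+j}$ is $s$ with a second copy of $s_j$ appended. The $k$th elementary symmetric polynomial is $e_k$, with $e_0=1$ and $e_{-1}=0$. Finally, $\mathbf A\prec\mathbf B$ means that $\mathbf B-\mathbf A$ is positive definite.

## II. Weighting the Observations: Problem Formulation

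Let $\mathbf y_1,\dots,\mathbf y_N\in\mathbb C^M$ be observations with zero mean and covariance $\mathbf R$. For $t\in\mathbb R_+^N$, define

$$\hat{\mathbf R}_t=\sum_{i=1}^N t_i\,\mathbf y_i\mathbf y_i^H+\mathbf\Gamma. \tag{1}$$

The class in [1] corresponds to $\mathbf\Gamma=\rho\mathbf I$, with the factor $1/N$ absorbed into the weights. The Stein and quadratic risks of the precision estimator $\hat{\mathbf R}_t^{-1}$ are

$$\mathcal R_S(t)=\frac1M\,\mathsf E\Big[\mathsf{tr}(\mathbf R\hat{\mathbf R}_t^{-1})-\log\det(\mathbf R\hat{\mathbf R}_t^{-1})\Big]-1, \tag{2}$$

$$\mathcal R_Q(t)=\frac1M\,\mathsf E\big\|\hat{\mathbf R}_t^{-1}-\mathbf R^{-1}\big\|_F^2. \tag{3}$$

We ask whether these risks are minimized by uniform weights. As in oracle calibration generally, the best weights may depend on $\mathbf R$.

The corresponding losses of $\hat{\mathbf R}_t$ as a covariance estimator are convex in $t$, so averaging over permutations answers the question for them. The risks (2) and (3) are not convex in general. Sufficiency does not answer the question either. Conditioning $\hat{\mathbf R}_t^{-1}$ on the sample covariance matrix lowers both risks, but for $\mathbf\Gamma\ne\mathbf 0$ the resulting estimator generally lies outside the class (1).

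## III. Exact Expressions for the Risks

### A. Assumptions and Further Definitions

Unless stated otherwise, we assume the following.

**(A1)** The observations are independent, with the circular complex Gaussian law $\mathcal{CN}(\mathbf 0,\mathbf R)$, and $\mathbf R\succ\mathbf 0$.

**(A2)** The weights $t$ and the shrinkage term $\mathbf\Gamma\succ\mathbf 0$ are nonrandom.

Let $\mathbf X=[\mathbf x_1,\dots,\mathbf x_N]$ be an $M\times N$ matrix with independent $\mathcal{CN}(0,1)$ entries. For $s\in\mathbb R_+^M$ and $t\in\mathbb R_+^N$, put $\mathbf S=\mathrm{diag}(s)$, $\mathbf T=\mathrm{diag}(t)$ and

$$\mathbf W=\mathbf S^{1/2}\mathbf X\mathbf T\mathbf X^H\mathbf S^{1/2},\qquad \mathcal I(s,t)=\mathsf E\log\det(\mathbf I+\mathbf W).$$

The determinant is a polynomial in $(s,t)$ that is at least one on the closed orthant, and its coefficients have finite moments of all orders. Hence $\mathcal I$ is smooth there, with one-sided derivatives on the boundary, and can be differentiated under the expectation. We abbreviate

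$$J_j=\frac{\partial\mathcal I}{\partial s_j},\qquad K_i=\frac{\partial\mathcal I}{\partial t_i},\qquad D_{ji}=\frac{\partial^2\mathcal I}{\partial s_j\,\partial t_i}.$$

Let $Z_s=\sum_j s_j\xi_j$, where the $\xi_j$ are independent exponential variables of mean one. Define $Z_t$ in the same way, independently of $Z_s$. For tuples of any lengths, set

$$F(s,t)=\sum_{k\ge0}k!\,e_k(s)\,e_k(t),\qquad B(s,t)=\mathsf E\,e^{-Z_sZ_t}=\mathsf E\prod_i\frac1{1+t_iZ_s}. \tag{4}$$

Thus $F$ is a polynomial and $B$ is a one-dimensional integral. The functions $\mathcal I$, $F$ and $B$ are unchanged when we permute a tuple, append zeros to it, or exchange the two tuples.

The Cauchy–Binet formula gives $F=\mathsf E\det(\mathbf I+\mathbf W)$. Writing the reciprocal determinant as a Gaussian integral gives $B=\mathsf E\det(\mathbf I+\mathbf W)^{-1}$. Only the definitions (4) are used below.

### B. A Factorization of the Expected Log-Determinant

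***Theorem 1:*** For all $M,N\ge1$, $s\in\mathbb R_+^M$ and $t\in\mathbb R_+^N$,

$$\mathcal I(s,t)=\sum_{m=1}^M\sum_{n=1}^N s_mt_n\,B(s_{1:m},t_{1:n})\,F(s_{1:m-1},t_{1:n-1}), \tag{5}$$

$$K_i=\sum_{m=1}^M s_m\,B(s_{1:m},t^{+i})\,F(s_{1:m-1},t^{-i}), \tag{6}$$

$$D_{ji}=B(s^{+j},t^{+i})\,F(s^{-j},t^{-i}). \tag{7}$$

*Proof:* See Appendix A. ■

Exchanging $s$ and $t$ in (6) gives $J_j$. The entries need not be distinct, and they may be listed in any order. This freedom of ordering is used in the proof of Lemma 3.

### C. Risks of the Precision Estimator

Let $s_1,\dots,s_M>0$ be the eigenvalues of $\mathbf\Gamma^{-1}\mathbf R$. Put $p_j=1/s_j$ and $\mathbf P=\mathrm{diag}(p)$. In an orthonormal eigenbasis of $\mathbf R^{-1/2}\mathbf\Gamma\mathbf R^{-1/2}$, the matrix $\mathbf R^{-1/2}\hat{\mathbf R}_t\mathbf R^{-1/2}$ takes the form

$$\mathbf A=\mathbf P+\mathbf X\mathbf T\mathbf X^H.$$

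Its law is invariant under conjugation by diagonal unitary matrices, so $\mathsf E\mathbf A^{-1}$ and $\mathsf E\mathbf A^{-2}$ are diagonal. Since $(\mathbf A^{-1})_{jj}=\partial_{p_j}\log\det\mathbf A$, we have

$$\mathsf E\log\det\mathbf A=\mathcal I-\sum_j\log s_j,\qquad \mathsf E\mathbf A^{-1}=\mathrm{diag}\big(s_j-s_j^2J_j\big). \tag{8}$$

***Corollary 2:*** Under (A1) and (A2),

$$M\,\mathcal R_S(t)=\mathcal I+\sum_{j=1}^M\big(s_j-s_j^2J_j-\log s_j-1\big). \tag{9}$$

If moreover $\mathbf\Gamma=\rho\mathbf I$, then

$$M\rho^2\,\mathcal R_Q(t)=\sum_{j=1}^M\Big[(1-p_j)^2+(2-s_j)J_j-s_j\sum_{i=1}^N t_iD_{ji}\Big]. \tag{10}$$

*Proof:* Equation (9) follows from (8). For (10), work in an eigenbasis of $\mathbf R$. There $\rho\mathbf R^{-1}=\mathbf P$ and $\rho\hat{\mathbf R}_t^{-1}=\mathbf G:=(\mathbf I+\mathbf W)^{-1}$. By (8), $\mathsf EG_{jj}=1-s_jJ_j$. Also,

$$\sum_it_i\,\partial_{t_i}\mathsf{tr}\,\mathbf G=-\mathsf{tr}(\mathbf G\mathbf W\mathbf G)=\mathsf{tr}\,\mathbf G^2-\mathsf{tr}\,\mathbf G.$$

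Substituting both facts into $\mathsf E\|\mathbf G-\mathbf P\|_F^2$ gives (10). ■

Together with Theorem 1, these are the finite-size counterparts of the deterministic equivalents in [1, Eqs. (15), (16)].

## IV. Optimal Selection of the Sample Weights

### A. Stein's Loss

By (8), raising $t_i$ increases the log-determinant part of the loss at rate $K_i$, and decreases the $j$th trace term at rate $s_j^2D_{ji}$. The next lemma shows that this exchange is always more favorable for the observation with the smaller weight.

***Lemma 3:*** If all entries of $s$ are positive and $t_1>t_2\ge0$, then

$$\frac{D_{j2}}{K_2}>\frac{D_{j1}}{K_1}\qquad\text{for every }j. \tag{11}$$

*Proof:* See Appendix B. ■

***Theorem 4:*** Assume (A1) and (A2), and let $t\in\mathbb R_+^N$ be nonuniform.

(i) There is a unique $\alpha>0$ such that $\mathsf E\log\det\hat{\mathbf R}_{\alpha\mathbf 1}=\mathsf E\log\det\hat{\mathbf R}_t$. For this $\alpha$,

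$$\mathsf E\,\hat{\mathbf R}_{\alpha\mathbf 1}^{-1}\prec\mathsf E\,\hat{\mathbf R}_t^{-1}, \tag{12}$$

and hence $\mathcal R_S(\alpha\mathbf 1)<\mathcal R_S(t)$.

(ii) The point $t$ does not satisfy the first-order conditions for minimizing $\mathcal R_S$ on $\mathbb R_+^N$. In particular, every local minimizer is uniform.

*Proof:* (i) By (6), $\mathcal I(s,\cdot)$ is strictly increasing in each weight. It vanishes at the origin. It also satisfies $\mathcal I(s,t')\ge\mathsf E\log(1+s_1t_i'\xi_1)$ for each $i$, so it tends to infinity with any weight. Therefore the level set

$$\mathcal T=\{t'\in\mathbb R_+^N:\ \mathcal I(s,t')=\mathcal I(s,t)\}$$

is compact and contains exactly one uniform point $\alpha\mathbf 1$, with $\alpha>0$.

Fix $j$, and let $t'\in\mathcal T$ be nonuniform, say $t_1'>t_2'$. By the implicit function theorem, we can remain in $\mathcal T$ by raising $t_2'$ at unit rate and lowering $t_1'$ at rate $K_2/K_1$. Along this curve, $J_j$ has derivative $D_{j2}-D_{j1}K_2/K_1$, which is positive by Lemma 3.

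Thus $\alpha\mathbf 1$ is the only maximizer of $J_j$ on $\mathcal T$. This holds for every $j$, so (8) gives (12). In (2), the log-determinant terms agree and the trace term is strictly smaller.

(ii) By (9),

$$M\,\partial_{t_i}\mathcal R_S=K_i(1-\chi_i),\qquad \chi_i=\sum_js_j^2\,\frac{D_{ji}}{K_i}.$$

The first-order conditions require $\chi_i\le1$ for all $i$, with equality whenever $t_i>0$. If $t_1>t_2$, they give $\chi_2\le1=\chi_1$. This contradicts (11). ■

Part (i) is stronger than a comparison of risks. The expected log-density of the fitted law $\mathcal{CN}(\mathbf 0,\hat{\mathbf R})$ increases at *every* nonzero point of $\mathbb C^M$. Uniform weighting therefore also improves the expected predictive log-likelihood when the test data have a different covariance from the training data.

The calibration problem of [1] includes the shrinkage level and allows it to be zero.

***Corollary 5:*** Assume (A1), and let $\mathbf\Gamma=\rho\mathbf I$ with $\rho\ge0$. Every pair $(t,\rho)$ with nonuniform $t$ and finite Stein risk is strictly improved by some pair $(\alpha\mathbf 1,\rho)$. Hence the infimum of the Stein risk over all $N+1$ parameters equals its infimum over $(\alpha,\rho)$, and every minimizer has uniform weights.

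*Proof:* Only the case $\rho=0$ remains, and there the Rao–Blackwell argument stays within the class. Finite risk implies $N\ge M$ and $\mathsf E\,\mathsf{tr}(\mathbf X\mathbf T\mathbf X^H)^{-1}<\infty$.

Write $\mathbf X=(\mathbf X\mathbf X^H)^{1/2}\mathbf U$. Here $\mathbf U$ is uniformly distributed among matrices with orthonormal rows, and is independent of $\mathbf X\mathbf X^H$. By unitary invariance, $\mathsf E(\mathbf U\mathbf T\mathbf U^H)^{-1}=\alpha^{-1}\mathbf I$ for some $\alpha>0$. Thus

$$\mathsf E\big[(\mathbf X\mathbf T\mathbf X^H)^{-1}\,\big|\,\mathbf X\mathbf X^H\big]=(\alpha\mathbf X\mathbf X^H)^{-1}.$$

The loss is strictly convex in the precision estimate, and $\mathbf U\mathbf T\mathbf U^H$ is not almost surely constant. Jensen's inequality is therefore strict. ■

### B. Quadratic Loss and Non-Gaussian Data

Theorem 4 holds for every prescribed shrinkage term. Its analogue for the quadratic loss is false.

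***Proposition 6:*** Fix $M\ge2$, $N\ge2$ and $\rho>1$. Assume (A1) with $\mathbf R=\mathrm{diag}(L,1,\dots,1)$, and let $\mathbf\Gamma=\rho\mathbf I$. For all sufficiently large $L$,

$$\mathcal R_Q(\rho,0,\dots,0)<\inf_{\alpha\ge0}\mathcal R_Q(\alpha\mathbf 1).$$

*Proof:* See Appendix C. ■

The deterministic equivalent cannot detect this effect. In the notation and normalization of [1], put $u_i=t_i/(1+\delta t_i)$. Then $\tilde\delta$ and $\tilde\gamma$ are the averages of $u_i$ and $u_i^2$. The uniform weight $\tilde\delta/(1-\delta\tilde\delta)$ leaves $(\delta,\tilde\delta)$ unchanged and reduces $\tilde\gamma$ to $\tilde\delta^2$. It therefore lowers [1, Eq. (15)] for each fixed $\rho>0$. This argument also replaces the appeal to convexity in [1, Lemma 4], which is not valid for this loss: at $\mathbf T=\mathbf 0$ the loss is not convex in $\rho$.

In Proposition 6 the shrinkage level is not optimized. We do not know whether uniform weights always minimize $\mathcal R_Q$ when $\rho$ is optimized as well.

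Gaussianity cannot be replaced by moment conditions alone. Take $M=1$ and $\rho=0$, and let $|y_i|^2$ equal $\varepsilon$ or $2-\varepsilon$ with equal probabilities. Put $Z=\sum_{i\le n}|y_i|^2$. The best Stein risk obtained from $n$ equally weighted observations is

$$\log\mathsf EZ^{-1}+\mathsf E\log Z=(1-2^{-n})\log(1/\varepsilon)+O(1)\qquad(\varepsilon\to0).$$

For small $\varepsilon$, one observation is therefore better than two.

## V. Application to Minimum Variance Filters

### A. Exact Output Variance

Let $M\ge2$ and $\mathbf a\ne\mathbf 0$. The minimum variance filter built from (1), and its expected output variance, are

$$\hat{\mathbf w}=\frac{\hat{\mathbf R}_t^{-1}\mathbf a}{\mathbf a^H\hat{\mathbf R}_t^{-1}\mathbf a},\qquad \mathcal R_{MV}(t)=\mathsf E\,\hat{\mathbf w}^H\mathbf R\hat{\mathbf w}.$$

For $\mathbf\Gamma=\rho\mathbf I$ this is the diagonally loaded beamformer, the complex counterpart of the portfolio studied in [1].

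Let $\sigma^2=(\mathbf a^H\mathbf R^{-1}\mathbf a)^{-1}$ be the smallest possible output variance. Let $\mathbf w_0=\mathbf\Gamma^{-1}\mathbf a/(\mathbf a^H\mathbf\Gamma^{-1}\mathbf a)$ be the filter obtained without data. Put $d=M-1$, and choose a basis $\mathbf U=[\mathbf u_1,\dots,\mathbf u_d]$ of $\mathbf a^\perp$ such that

$$\mathbf U^H\mathbf R\mathbf U=\mathbf I,\qquad \mathbf U^H\mathbf\Gamma\mathbf U=\mathrm{diag}(1/s_1,\dots,1/s_d).$$

In this section, $s$ denotes this tuple of length $d$. Define

$$\Theta_0(t)=B(s,t)\,F(s,t),\qquad \Theta_j(t)=B(s^{+j},t)\,F(s^{-j},t)\quad(1\le j\le d).$$

***Theorem 7:*** Under (A1) and (A2),

$$\mathcal R_{MV}(t)=\sigma^2\,\Theta_0(t)+\sum_{j=1}^d|\mathbf u_j^H\mathbf R\mathbf w_0|^2\,\Theta_j(t). \tag{13}$$

*Proof:* See Appendix D. ■

For uniform weights, with the conventions $s_0=0$ and $s^{-0}=s$, the factors are

$$\Theta_j(\alpha\mathbf 1)=\left[\sum_{k=0}^N\frac{N!\,\alpha^k}{(N-k)!}\,e_k(s^{-j})\right]\int_0^\infty\frac{x^{N-1}e^{-x}}{(N-1)!}\;\frac{dx}{(1+\alpha s_jx)\prod_{l=1}^d(1+\alpha s_lx)}.$$

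Let $\alpha>0$, $N\ge M$ and $\mathbf\Gamma=\rho\mathbf I$ with $\rho\to0$. Then $\Theta_0\to N/(N-M+1)$ and the other factors tend to zero. This recovers the mean of the reciprocal normalized signal-to-noise ratio in [9].

### B. Optimality of Uniform Weighting

***Theorem 8:*** Assume (A1), (A2) and $M\ge2$. For every nonuniform $t$ there is an $\alpha\in[\min_it_i,\max_it_i]$, depending only on $s$ and $t$, such that

$$\Theta_j(\alpha\mathbf 1)<\Theta_j(t)\qquad\text{for all }j=0,\dots,d.$$

Consequently $\mathcal R_{MV}(\alpha\mathbf 1)<\mathcal R_{MV}(t)$. Moreover, $t$ does not satisfy the first-order conditions for minimizing $\mathcal R_{MV}$ on $\mathbb R_+^N$.

*Proof:* See Appendix E. ■

Appendix D identifies the filter with a weighted ridge regression, so both theorems apply to that problem too. Suppose the features are $\mathcal{CN}(\mathbf 0,\mathbf\Sigma)$, where $\mathbf\Sigma$ has eigenvalues $\lambda_j>0$. Let the noise variables be centered and independent, with variance $\sigma^2$, and independent of the features. Let the ridge penalty be $\rho>0$, and let $\theta_j$ be the true coefficients in the eigenbasis of $\mathbf\Sigma$. With $s_j=\lambda_j/\rho$, the prediction error equals

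$$\sigma^2\Theta_0(t)+\sum_j\lambda_j|\theta_j|^2\,\Theta_j(t).$$

A single uniform weighting thus lowers this error for all coefficient vectors and all $\sigma^2>0$ simultaneously.

***Corollary 9:*** Fix $\mathbf R\succ\mathbf 0$ and $\mathbf\Gamma\succ\mathbf 0$. The following statements hold for the Stein risk and, if $M\ge2$, for the expected output variance.

(i) Under (A1), random weights independent of the data cannot achieve a risk below the infimum over nonrandom uniform weights.

(ii) Under (A1), this infimum is nonincreasing in $N$.

(iii) Suppose the data matrix is $\mathbf Y=\mathbf R^{1/2}\mathbf X\mathbf C^{1/2}$, with temporal covariance $\mathbf C\succ\mathbf 0$. Consider the estimators $\mathbf Y\mathbf T\mathbf Y^H+\mathbf\Gamma$ with nonrandom Hermitian $\mathbf T\succeq\mathbf 0$. Every $\mathbf T$ that is not a multiple of $\mathbf C^{-1}$ is strictly improved by one that is.

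*Proof:* For (i), condition on the weights. For (ii), give one observation weight zero. For (iii), unitary invariance shows that the estimator has the law of (1), with $t$ equal to the spectrum of $\mathbf C^{1/2}\mathbf T\mathbf C^{1/2}$. In each case, apply Theorems 4 and 8. ■

## VI. Conclusions

For circular complex Gaussian observations, equal weights are exactly optimal among nonrandom weights, both under Stein's loss for the precision matrix and for the output variance of the minimum variance filter. This holds at every dimension and sample size. It reduces the calibration of (1) with $\mathbf\Gamma=\rho\mathbf I$ to two parameters, which must still be estimated from data.

The quadratic loss shows that finite-sample optimality cannot be inferred from a deterministic equivalent. Two questions are left open here: quadratic loss with a jointly optimized shrinkage level, and real Gaussian data, for which the determinantal step of Appendix A is not available.

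## Appendix A: Proof of Theorem 1

### A. Eigenvalues After Rank-One Updates

Let $V(p)=\prod_{j<k}(p_k-p_j)$, and let $\lambda(\mathbf A)$ denote the eigenvalues of $\mathbf A$.

***Lemma 10:*** Let $\psi$ be symmetric and continuous on $(0,\infty)^M$, with polynomial growth on each set $[\varepsilon,\infty)^M$. Let $Z_1,\dots,Z_M$ be independent copies of $Z_t$. Then, for $p\in(0,\infty)^M$,

$$V(p)\,\mathsf E\,\psi\big(\lambda(\mathbf P+\mathbf X\mathbf T\mathbf X^H)\big)=\mathsf E\,(V\psi)(p_1+Z_1,\dots,p_M+Z_M). \tag{14}$$

*Proof:* First take one column $\mathbf x$ with weight $\tau>0$, and assume $p_1<\dots<p_M$. The variables $w_j=\tau|x_j|^2$ are independent exponentials of mean $\tau$. Evaluating the characteristic polynomial of $\mathbf P+\tau\mathbf x\mathbf x^H$ at $p_j$ gives

$$w_j=-\frac{\prod_k(p_j-\lambda_k)}{\prod_{k\ne j}(p_j-p_k)}.$$

This is a bijection between $w\in(0,\infty)^M$ and the interlacing configurations $p_1<\lambda_1<p_2<\dots<p_M<\lambda_M$.

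To find its Jacobian, factor it into three maps. Passing from roots to coefficients contributes $V(\lambda)$. Evaluating at the $p_j$ contributes $V(p)$. Dividing by the denominators contributes $V(p)^{-2}$. The absolute Jacobian is therefore $V(\lambda)/V(p)$.

Taking traces gives $\sum_jw_j=\sum_j(\lambda_j-p_j)$. For almost every increasing $\lambda$, the indicator of interlacing equals $\det[1\{\lambda_k>p_j\}]_{j,k}$. Hence the ordered eigenvalues have density

$$\frac{V(\lambda)}{V(p)}\,\det\Big[\tau^{-1}e^{-(\lambda_k-p_j)/\tau}\,1\{\lambda_k>p_j\}\Big]_{j,k}.$$

Expanding the determinant and using the antisymmetry of $V\psi$ gives (14). Both sides of (14) are continuous and antisymmetric in $p$, so it holds for all $p$. The case $\tau=0$ is trivial.

For general $N$, condition on the first $N-1$ columns. By unitary invariance of the last column, this replaces $\psi$ by

$$\psi_1(p)=\mathsf E\,\psi\big(\lambda(\mathbf P+t_N\mathbf x\mathbf x^H)\big).$$

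The function $\psi_1$ satisfies the same hypotheses, and the one-column case gives $(V\psi_1)(p)=\mathsf E(V\psi)(p_1+t_N\xi_1,\dots,p_M+t_N\xi_M)$. Induction on $N$ completes the proof. ■

### B. The Derivative With Respect to a Weight

Assume for now that the $s_j=1/p_j$ are positive and distinct. Let $\mathcal P$ be the space of polynomials of degree less than $M$. Let $L_1,\dots,L_M$ be its Lagrange basis for the nodes $p_1,\dots,p_M$.Consider smooth functions $h$ on $(0,\infty)$ whose derivatives of every order grow at most polynomially at infinity. Define

$$(\Phi_\tau h)(w)=\mathsf E\,h(w+\tau\xi_1).$$

These operators commute with each other and with $\partial=d/dw$. They preserve the degrees of polynomials, and they satisfy

$$\Phi_\tau(1-\tau\partial)=1,\qquad \frac{d}{d\tau}\Phi_\tau=\Phi_\tau^2\,\partial. \tag{15}$$

The first identity is integration by parts. The second holds because $xe^{-x}$ is the density of $\xi_1+\xi_2$. Put $\Phi=\prod_k\Phi_{t_k}$, so that $(\Phi h)(w)=\mathsf Eh(w+Z_t)$.

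Taking $\psi=1$ in (14) gives the polynomial identity $\mathsf EV(p_1+Z_1,\dots,p_M+Z_M)=V(p)$. Define $h_j\in\mathcal P$ by

$$h_j(w)=\frac{\mathsf E\,V(p_1+Z_1,\dots,w,\dots,p_M+Z_M)}{V(p)},$$

with $w$ in position $j$. The identity shows that $(\Phi h_j)(w)=V(p_1,\dots,w,\dots,p_M)/V(p)=L_j(w)$. Now take $\psi(\lambda)=\sum_jg(\lambda_j)$ with $g=\log$. Then (14) gives

$$\mathsf E\log\det\mathbf A=\sum_j\Phi\big[g\,\Phi^{-1}L_j\big](p_j). \tag{16}$$

Fix $i$, and write $\tau=t_i$, $\Psi=\prod_{k\ne i}\Phi_{t_k}$ and $q_j=\Psi^{-1}L_j$. The $j$th term of (16) is $\Psi\Phi_\tau[g(q_j-\tau q_j')](p_j)$. By (15), for any polynomial $q$,

$$\frac d{d\tau}\Phi_\tau\big[g(q-\tau q')\big]=\Phi_\tau^2\Big[\big(g(q-\tau q')\big)'-(1-\tau\partial)(gq')\Big]=\Phi_\tau^2[g'q].$$

Therefore

$$K_i=\sum_j\Psi\Phi_\tau^2\Big[\frac{q_j(w)}{w}\Big](p_j). \tag{17}$$

Split $q_j(w)/w$ into $q_j(0)/w$ and $(q_j(w)-q_j(0))/w$. The second parts contribute $\sum_j(\mathcal AL_j)(p_j)$, where $\mathcal A:\mathcal P\to\mathcal P$ is the linear map

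$$\mathcal AL=\Psi\Phi_\tau^2\left[\frac{(\Psi^{-1}L)(w)-(\Psi^{-1}L)(0)}{w}\right].$$

This sum is the trace of $\mathcal A$, computed in the Lagrange basis. Since $\mathcal A$ strictly lowers degrees, its trace is zero. Hence

$$K_i=\sum_jq_j(0)\,\mathsf E\frac1{p_j+Z_{t^{+i}}}=\int_0^\infty(\Psi^{-1}H_z)(0)\;\mathsf E\,e^{-zZ_{t^{+i}}}\,dz, \tag{18}$$

where $H_z(w)=\sum_je^{-p_jz}L_j(w)$.

### C. The Positive Form

For $x>0$, the polynomial $\int_0^\infty e^{-xz}H_z(w)\,dz$ interpolates $w\mapsto1/(x+w)$ at the nodes. Its Newton form is

$$\sum_{m=1}^M\frac{\prod_{k<m}(p_k-w)}{\prod_{k\le m}(p_k+x)}=\sum_{m=1}^Ms_m\,\frac{\prod_{k<m}(1-s_kw)}{\prod_{k\le m}(1+s_kx)}.$$

Let $f_m$ be the density of $Z_{s_{1:m}}$. Its Laplace transform is $\prod_{k\le m}(1+s_kx)^{-1}$, so

$$H_z(w)=\sum_{m=1}^Ms_mf_m(z)\prod_{k<m}(1-s_kw).$$

We have $\Psi^{-1}=\sum_b(-1)^be_b(t^{-i})\,\partial^b$. Applying it to the last product and setting $w=0$ gives $F(s_{1:m-1},t^{-i})$. Moreover,

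$$\int_0^\infty f_m(z)\,\mathsf Ee^{-zZ_{t^{+i}}}\,dz=B(s_{1:m},t^{+i}).$$

Substitution in (18) proves (6). By continuity, (6) extends to all $s\in\mathbb R_+^M$.

For any tuple $r$, we have $B(s,r)=\mathsf E\prod_k(1+s_kZ_r)^{-1}$, and hence

$$\partial_{s_j}\big[s_jB(s,r)\big]=B(s^{+j},r). \tag{19}$$

To prove (7), we may take $j=M$ by symmetry. Only the last term of (6) depends on $s_M$, and (19) gives its derivative.

Finally, take $i=N$ in (6) and integrate over the last weight from $0$ to $t_N$. By (19) with the tuples exchanged,

$$\mathcal I(s,t)-\mathcal I(s,t_{1:N-1})=t_N\sum_{m=1}^Ms_m\,B(s_{1:m},t)\,F(s_{1:m-1},t_{1:N-1}).$$

Telescoping in the number of weights gives (5). ■

## Appendix B: Proof of Lemma 3

Keep $t$ fixed, with $t_1>t_2$. For a tuple $r$ of positive numbers, define

$$\beta(r)=\frac{B(r,t^{+2})}{B(r,t^{+1})},\qquad \varphi(r)=\frac{F(r,t^{-2})}{F(r,t^{-1})},\qquad h(z)=\frac{1+t_1z}{1+t_2z}.$$

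The function $h$ is strictly increasing on $\mathbb R_+$. We show that appending an entry $c>0$ to $r$ strictly increases $\beta$ when $r$ is nonempty, and never decreases $\varphi$.

### A. The Ratio $\beta$

Let $f_r$ be the density of $Z_r$. By (4), $\beta(r)$ is the mean of $h$ under the probability density proportional to

$$\frac{f_r(z)}{(1+t_1z)\prod_k(1+t_kz)}.$$

As a convolution of exponential densities, $f_r$ is log-concave and positive on $(0,\infty)$. Hence $f_r(z-a)/f_r(z)$ is nondecreasing in $z>0$ for every $a\ge0$. The same is then true of

$$\frac{f_{(r,c)}(z)}{f_r(z)}=\mathsf E\,\frac{f_r(z-c\xi_1)}{f_r(z)}.$$

This ratio is not almost everywhere constant, because the two densities have different means. Its covariance with the strictly increasing function $h$ is therefore positive. Thus $\beta(r,c)>\beta(r)$.

### B. The Ratio $\varphi$

Put $\tau=(t_3,\dots,t_N)$. For $a,b\in\{0,1\}$, let

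$$F_{ab}=\sum_{k\ge0}k!\,e_{k-a}(r)\,e_{k-b}(\tau).$$

Then $F((r,c),(\tau,x))=F_{00}+cF_{10}+x(F_{01}+cF_{11})$. Up to order, $t^{-2}=(\tau,t_1)$ and $t^{-1}=(\tau,t_2)$, so

$$\varphi(r,c)=h\left(\frac{F_{01}+cF_{11}}{F_{00}+cF_{10}}\right).$$

At $c=0$ this equals $\varphi(r)$. It is nondecreasing in $c$ provided that $F_{00}F_{11}\ge F_{01}F_{10}$. The Cauchy–Binet formula gives

$$F_{00}F_{11}-F_{01}F_{10}=\sum_{k<l}k!\,l!\;m_{kl}(r)\,m_{kl}(\tau),\qquad m_{kl}=e_ke_{l-1}-e_{k-1}e_l.$$

By Newton's inequalities, the elementary symmetric polynomials of a nonnegative tuple form a log-concave sequence with no internal zeros. Thus every $m_{kl}$ is nonnegative, as required.

### C. Comparison of (6) and (7)

Order $s$ so that the index $j$ in (11) comes last. By (6), $K_2/K_1$ is a weighted average, with positive weights, of the numbers

$$\beta(s_{1:m})\,\varphi(s_{1:m-1}),\qquad m=1,\dots,M.$$

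By (7),

$$\frac{D_{M2}}{D_{M1}}=\beta(s_1,\dots,s_M,s_M)\,\varphi(s_1,\dots,s_{M-1}).$$

Parts A and B show that this strictly exceeds each number in the average. Hence $D_{M2}/D_{M1}>K_2/K_1$, which is (11). ■

## Appendix C: Proof of Proposition 6

Put $\mathbf G=\rho\hat{\mathbf R}_t^{-1}$ and $\mathbf H=\mathbf I-\mathbf G$, so that $\mathbf 0\preceq\mathbf H\preceq\mathbf I$. Let $\mathbf H_\circ$ be $\mathbf H$ without its first row and column, and let $h=\mathsf{tr}\,\mathbf H_\circ$. Define

$$\mathcal X=\|\mathbf G-\rho\mathbf R^{-1}\|_F^2-(M-1)(\rho-1)^2.$$

Comparing quadratic risks is equivalent to comparing $\mathsf E\mathcal X$. Expanding the norm gives

$$\mathcal X=(G_{11}-\rho/L)^2+2(\rho-1)h+2\sum_{j\ge2}|H_{1j}|^2+\|\mathbf H_\circ\|_F^2.$$

Since $\mathbf H^2\preceq\mathbf H$, the last two terms sum to at most $2h$. Therefore

$$(G_{11}-\rho/L)^2+2(\rho-1)h\ \le\ \mathcal X\ \le\ (G_{11}-\rho/L)^2+2\rho h. \tag{20}$$

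Below, constants depend only on $M$, $N$ and $\rho$.

*One observation.* Let $t=(\rho,0,\dots,0)$, so that $\mathbf H=\mathbf y_1\mathbf y_1^H/(1+\|\mathbf y_1\|^2)$. Write $\|\mathbf y_1\|^2=L\xi+\zeta$, where $L\xi$ is the contribution of the first coordinate. The variable $\xi$ is standard exponential and independent of $\zeta$, and $\mathsf E\zeta=M-1$. Then

$$h\le G_{11}=\frac{1+\zeta}{1+\zeta+L\xi}\le\frac{1+\zeta}{1+L\xi}.$$

Since $\mathsf E(1+L\xi)^{-1}=O(L^{-1}\log L)$ and $G_{11}^2\le G_{11}$, (20) gives $\mathsf E\mathcal X=O(L^{-1}\log L)$.

*Uniform weights.* Let $t=\rho\alpha\mathbf 1$, and write the data matrix as $\mathbf R^{1/2}\mathbf X$. Let $\mu_1\ge\mu_2>0$ be the two largest eigenvalues of $\mathbf X\mathbf X^H$. Then

$$G_{11}\ge\frac1{(\mathbf G^{-1})_{11}}\ge\frac1{1+\alpha L\mu_1},\qquad h\ge\frac{\alpha\mu_2}{1+\alpha\mu_2}.$$

For the second bound, Cauchy interlacing shows that $h$ is at least the second largest eigenvalue of $\mathbf H$, and we then use $\mathbf X^H\mathbf R\mathbf X\succeq\mathbf X^H\mathbf X$.

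Work on a fixed event $\{c\le\mu_2\le\mu_1\le C\}$ of positive probability. If $\alpha\ge L^{-2/3}$, then $h\ge c'L^{-2/3}$. If $\alpha\le L^{-2/3}$, then $G_{11}-\rho/L\ge c'L^{-1/3}$ for large $L$. Since $\mathcal X\ge0$ everywhere, (20) gives $\mathsf E\mathcal X\ge c''L^{-2/3}$, uniformly in $\alpha$. For large $L$, this exceeds the one-observation bound. ■

## Appendix D: Proof of Theorem 7

Every filter with $\mathbf a^H\mathbf w=1$ has the form $\mathbf w=\mathbf w_0+\mathbf U\mathbf h$. The optimal filter $\mathbf w_\star=\sigma^2\mathbf R^{-1}\mathbf a$ satisfies $\mathbf U^H\mathbf R\mathbf w_\star=\mathbf 0$. It therefore corresponds to $\mathbf h_\star=-\mathbf U^H\mathbf R\mathbf w_0$, and

$$\mathbf w^H\mathbf R\mathbf w=\sigma^2+\|\mathbf h-\mathbf h_\star\|^2.$$

The variables $\mathbf x_i=\mathbf U^H\mathbf y_i\sim\mathcal{CN}(\mathbf 0,\mathbf I_d)$ and $\epsilon_i=\mathbf y_i^H\mathbf w_\star\sim\mathcal{CN}(0,\sigma^2)$ are independent. Put $\mathbf P=\mathbf U^H\mathbf\Gamma\mathbf U=\mathrm{diag}(p)$. Since $\mathbf U^H\mathbf\Gamma\mathbf w_0=\mathbf 0$, the estimated filter minimizes

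$$\sum_it_i\big|\epsilon_i+\mathbf x_i^H(\mathbf h-\mathbf h_\star)\big|^2+\mathbf h^H\mathbf P\mathbf h.$$

This is a weighted ridge regression. With $\mathbf A=\mathbf P+\mathbf X\mathbf T\mathbf X^H$, now of size $d$, its error is

$$\hat{\mathbf h}-\mathbf h_\star=-\mathbf A^{-1}(\mathbf X\mathbf T\boldsymbol\epsilon+\mathbf P\mathbf h_\star).$$

The noise is independent of $\mathbf X$, and $\mathsf E\mathbf A^{-2}$ is diagonal. Hence

$$\mathcal R_{MV}(t)=\sigma^2\big(1+\mathsf E\|\mathbf A^{-1}\mathbf X\mathbf T\|_F^2\big)+\sum_j|h_{\star j}|^2\,p_j^2\,\mathsf E(\mathbf A^{-2})_{jj}. \tag{21}$$

Differentiating $K_i=\mathsf E\,\mathbf x_i^H\mathbf A^{-1}\mathbf x_i$ with respect to $s_j$ gives $D_{ji}=p_j^2\,\mathsf E|(\mathbf A^{-1}\mathbf x_i)_j|^2$. Apply this to an additional observation of weight zero, which is independent of $\mathbf A$. By (7),

$$p_j^2\,\mathsf E(\mathbf A^{-2})_{jj}=B(s^{+j},t)\,F(s^{-j},t)=\Theta_j(t). \tag{22}$$

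For the noise term, append to $\mathbf X$ an independent standard complex Gaussian row $\boldsymbol\eta^H$, with index $0$ and shrinkage entry $p_0$. Call the enlarged matrix $\tilde{\mathbf A}$. By block inversion, column $0$ of $\tilde{\mathbf A}^{-1}$ is

$$\frac1{p_0+c}\begin{pmatrix}1\\-\mathbf A^{-1}\mathbf X\mathbf T\boldsymbol\eta\end{pmatrix},$$

where the Schur complement $c\ge0$ does not depend on $p_0$. Applying (22) to $\tilde{\mathbf A}$ gives

$$\mathsf E\left[\frac{p_0^2}{(p_0+c)^2}\big(1+\|\mathbf A^{-1}\mathbf X\mathbf T\boldsymbol\eta\|^2\big)\right]=B\big((s,p_0^{-1},p_0^{-1}),t\big)\,F(s,t).$$

As $p_0\to\infty$, monotone convergence gives $1+\mathsf E\|\mathbf A^{-1}\mathbf X\mathbf T\|_F^2=\Theta_0(t)$. With (21) and (22), this proves (13). ■

## Appendix E: Proof of Theorem 8

Append $s_0=0$ to $s$. Then, for all $j=0,\dots,d$, we have $\Theta_j=B_jF_j$, where $B_j=B(s^{+j},\cdot)$ and $F_j=F(s^{-j},\cdot)$.

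Fix a point $t$ with $\Delta=t_1-t_2>0$. For $i=1,2$, put

$$u_i^j=-\partial_{t_i}\log B_j(t),\qquad v_i^j=\partial_{t_i}\log F_j(t).$$

The function $g(x)=x/(1-\Delta x)$ is increasing and strictly convex for $x<1/\Delta$. Its strict epigraph

$$\mathcal C=\{(x,y):\ x<1/\Delta,\ y>g(x)\}$$

is open and convex. We show that $\mathcal C$ contains every point $u^j=(u_1^j,u_2^j)$ and is disjoint from the convex hull of the points $v^j=(v_1^j,v_2^j)$. A separating line then gives a direction in which all the $\Theta_j$ decrease.

### A. The Points $u^j$

By (4), $u_i^j$ is the mean of $x_i(z)=z/(1+t_iz)$ under a positive probability density on $(0,\infty)$. This density depends on $j$ but not on $i$. We have $x_1(z)<1/t_1\le1/\Delta$ and $x_2(z)=g(x_1(z))$. The strict form of Jensen's inequality gives $u^j\in\mathcal C$.

### B. The Convex Hull of the Points $v^j$

Let $v=\sum_j\pi_jv^j$ be a convex combination. Set $\omega_j=\pi_j/F_j(t)$ and $\bar F=\sum_j\omega_jF_j$. Then $\bar F(t)=1$ and $v_i=\partial_{t_i}\bar F(t)$. By (4), for all weights $t'$,

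$$\bar F(t')=\Big[\prod_k(1+t_k'\partial)\,E\Big](0),\qquad E(y)=\sum_{j=0}^d\omega_j\prod_{l\ne j}(1+s_ly).$$

The polynomial $E$ has only real zeros. To see this, write

$$E(y)=\prod_l(1+s_ly)\,\sum_j\frac{\omega_j}{1+s_jy}.$$

If $\mathrm{Im}\,y>0$, each fraction $1/(1+s_jy)$ has negative imaginary part, except the one with $j=0$, which equals one. The sum therefore cannot vanish.

For real $\tau$, the operator $1+\tau\partial$ preserves the property of having only real zeros. Indeed, if $Q$ is nonconstant with only real zeros, then $Q'/Q$ has negative imaginary part in the upper half-plane, so $1+\tau Q'/Q\ne0$ there.

It follows that $Q=\prod_{k\ge3}(1+t_k\partial)E$ has only real zeros. Also $Q(0)>0$. Since $(Q'/Q)'\le0$ at real points other than the zeros,

$$Q'(0)^2\ge Q(0)\,Q''(0).$$

With all derivatives of $Q$ evaluated at zero, we have

$$1=Q+(t_1+t_2)Q'+t_1t_2Q'',\qquad v_1=Q'+t_2Q'',\qquad v_2=Q'+t_1Q''.$$

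Hence $v_2-v_1=\Delta Q''$ and $v_1v_2-Q''=Q'^2-QQ''\ge0$. Together these give $v_2(1-\Delta v_1)\le v_1$, so $v\notin\mathcal C$.

### C. A Common Descent Direction

Because $\mathcal C$ is open, the separation theorem gives $(c_1,c_2)\ne(0,0)$ and $\kappa$ such that $c_2y-c_1x>\kappa$ on $\mathcal C$ and $c_2y-c_1x\le\kappa$ on the hull of the $v^j$. The set $\mathcal C$ is stable under increasing $y$ and under decreasing $x$, so $c_1,c_2\ge0$.

Lower $t_1$ at rate $c_1$ and raise $t_2$ at rate $c_2$. For every $j$, the derivative of $\log\Theta_j$ in this direction is

$$\big(c_2v_2^j-c_1v_1^j\big)-\big(c_2u_2^j-c_1u_1^j\big)<0.$$

A small step keeps every weight between the original minimum and maximum. By (13), this is a feasible direction of strict descent for $\mathcal R_{MV}$. Thus no nonuniform point satisfies the first-order conditions.

Now let $t$ be any nonuniform point, and let $\mathcal B=[\min_it_i,\max_it_i]^N$. One such step gives $t'\in\mathcal B$ with $\Theta_j(t')<\Theta_j(t)$ for all $j$. Minimize $\Theta_0$ over the nonempty compact set

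$$\{t''\in\mathcal B:\ \Theta_j(t'')\le\Theta_j(t')\ \text{for all }j\}.$$

A nonuniform minimizer could be improved within this set by another step. The minimizer is therefore uniform, and it has the required properties. ■

## References

[1] M. Zhang, F. Rubio, and D. P. Palomar, "Improved calibration of high-dimensional precision matrices," *IEEE Trans. Signal Process.*, vol. 61, no. 6, 2013.

[2] O. Ledoit and M. Wolf, "A well-conditioned estimator for large-dimensional covariance matrices," *J. Multivar. Anal.*, vol. 88, no. 2, pp. 365–411, 2004.

[3] T. Bodnar, A. K. Gupta, and N. Parolya, "Direct shrinkage estimation of large dimensional precision matrix," *J. Multivar. Anal.*, vol. 146, pp. 223–236, 2016.

[4] T. Bodnar, A. Derumigny, and N. Parolya, "Higher-order nonlinear shrinkage estimation of large-dimensional covariance and precision matrices," arXiv:2612.04254, 2026.

[5] X. Mestre and M. Á. Lagunas, "Finite sample size effect on minimum variance beamformers: Optimum diagonal loading factor for large arrays," *IEEE Trans. Signal Process.*, vol. 54, no. 1, pp. 69–82, 2006.

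[6] F. Rubio, X. Mestre, and D. P. Palomar, "Performance analysis and optimal selection of large minimum variance portfolios under estimation risk," *IEEE J. Sel. Topics Signal Process.*, vol. 6, no. 4, pp. 337–350, 2012.

[7] P. Patil and J.-H. Du, "Generalized equivalences between subsampling and ridge regularization," arXiv:2305.18496, 2023.

[8] J.-H. Du and P. Patil, "Implicit regularization paths of weighted neural representations," arXiv:2408.15784, 2024.

[9] I. S. Reed, J. D. Mallett, and L. E. Brennan, "Rapid convergence rate in adaptive arrays," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 10, no. 6, pp. 853–863, 1974.

[10] P. Nakkiran, P. Venkat, S. Kakade, and T. Ma, "Optimal regularization can mitigate double descent," arXiv:2003.01897, 2020.

[11] P. Diaconis and M. D. Perlman, "Bounds for tail probabilities of weighted sums of independent gamma random variables," in *Topics in Statistical Dependence*, IMS Lecture Notes, vol. 16, 1990, pp. 147–166.

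[12] Y. Yu, "On the unique crossing conjecture of Diaconis and Perlman on convolutions of gamma random variables," *Ann. Appl. Probab.*, vol. 27, no. 6, 2017.

[13] S. H. Simon, A. L. Moustakas, and L. Marinelli, "Capacity and character expansions: Moment-generating function and other exact results for MIMO correlated channels," *IEEE Trans. Inf. Theory*, vol. 52, no. 12, pp. 5336–5351, 2006.

[14] H. Shin, M. Z. Win, J. H. Lee, and M. Chiani, "On the capacity of doubly correlated MIMO channels," *IEEE Trans. Wireless Commun.*, vol. 5, no. 8, pp. 2253–2265, 2006.

[15] P. J. Forrester and E. M. Rains, "Interpretations of some parameter dependent generalizations of classical matrix ensembles," *Probab. Theory Related Fields*, vol. 131, pp. 1–61, 2005.

[16] A. B. Dieker and J. Warren, "On the largest-eigenvalue process for generalized Wishart random matrices," *ALEA*, vol. 6, pp. 369–376, 2009.

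[17] K. Splittorff and J. J. M. Verbaarschot, "Factorization of correlation functions and the replica limit of the Toda lattice equation," *Nucl. Phys. B*, vol. 683, pp. 467–507, 2004.

[18] S. Karlin, *Total Positivity*. Stanford, CA, USA: Stanford Univ. Press, 1968.

[19] A. W. Marcus, D. A. Spielman, and N. Srivastava, "Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem," *Ann. Math.*, vol. 182, no. 1, pp. 327–350, 2015.
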